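# The Trade-off between Regret and Stationarity Violation in Bayesian Optimization with Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bayesian optimization with noisy gradients can be judged by its cumulative regret and by its cumulative violation of the first-order optimality conditions. Makrygiorgos, Paulson and Mesbah bounded both by $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. We show that, for Matérn kernels, the two criteria compete. Let the partial derivatives have Matérn smoothness $\nu$ in dimension $d$, and put $s=\nu+1+d/2$. Every algorithm with worst-case regret $T\varepsilon$ has worst-case violation at least of order**
$$\Phi=\varepsilon^{-1-\frac{d-2}{\nu+1}-\frac1s}+T\,(T\varepsilon^2)^{-\frac{s+1}{d}}.$$
**At every attainable regret level, we give an algorithm with regret $\tilde O(T\varepsilon)$ and violation $\tilde O(\Phi+T^\theta)$, where $\theta=\frac12+\frac{d}{4(\nu+d)}<\frac34$. This determines the Pareto frontier up to logarithmic factors wherever it lies above $T^\theta$. For all $\nu$ and $d$, one tuning puts both criteria polynomially below $\sqrt{T\gamma_T}$.**

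## I. Introduction

In controller tuning and policy search, an experiment often returns a noisy gradient along with a noisy performance value. Bayesian optimization (BO) can then aim for queries that are both nearly optimal and nearly stationary. Makrygiorgos, Paulson and Mesbah [1] measure these aims by the cumulative regret $R_T$ and the cumulative stationarity violation $V_T$. Their main theorem bounds both by $O(\gamma_T\sqrt T)$ for their NOBO algorithm. For a Matérn-$\nu$ kernel, $\gamma_T$ grows like $T^{d/(2\nu+d)}$ [2], [3], so the guarantee is sublinear only when $\nu>d/2$.

The two criteria have mostly been studied separately. With function values alone, regret $\tilde O(\sqrt{T\gamma_T})$ is attainable [4], [5], [6] and is optimal up to logarithms [7], [3]. Gradients permit polylogarithmic regret in the different setting where the objective is drawn from a Gaussian process (GP) prior [8]. Local methods control stationarity but give no global regret guarantee. Stochastic gradient descent reaches gradient norm $T^{-1/4}$ when the gradient is Lipschitz [9], and $T^{-p/(3p+1)}$ is attainable when the $p$-th derivative is Lipschitz [10]. Stationarity rates for local BO are given in [11].

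This paper asks which pairs $(R_T,V_T)$ can be attained together. Theorem 2 gives an upper bound and Theorem 3 a lower bound. They match whenever the violation is at least $T^\theta$, and often well below that level. For $d\ge4$ or $\nu\ge d/2$, they identify the smallest violation compatible with optimal regret. We also obtain no regret together with $V_T=\tilde O(T^{(4\nu+3)/(6\nu+4)})$ in every fixed dimension. Per round, this is the exponent of [10] with $p=2\nu+1$, although our assumption supplies only $p\le\nu$. Unlike [1], we restrict attention to Matérn kernels and convex domains with polynomial constraints.

The main new tool is a sampling design that integrates gradients along a hierarchy of nearly stationary routes (Theorem 1). Several ingredients are borrowed:

- phased elimination [5], [6], local polynomial models [12] and barycentric spanners [13];
- the kernel online Newton step [14], horizon-dependent regularization [15], and the reduction of decisions to online regression [16];
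- estimation of a function difference from the gradient at a random point of a path, as in [17];
- the description of near-critical sets behind Yomdin's quantitative Sard theory [18].

The lower bound adapts the bump argument of [7] to an oscillating background.

## II. Problem Statement

### A. Optimization goal and regularity assumptions

The task is to maximize an unknown function $f$ over $X=\{x\in\mathbb R^d:c(x)\le0\}$.

*Assumption 1:* The set $X$ is compact and convex, with nonempty interior. The components of $c$ are polynomials that satisfy the linear independence constraint qualification.

Boxes and ellipsoids qualify. The normal cone of $X$ is then
$$N_X(x)=\{\nabla c(x)\lambda:\ \lambda\ge0,\ \lambda^\top c(x)=0\}.\tag{1}$$

*Assumption 2:* Fix $\nu>0$, and put $\alpha=\nu+1$ and $s=\alpha+d/2$. The objective lies in a centered ball $\mathcal F$ of known radius in the Sobolev space $\mathcal H=H^s(\mathbb R^d)$.

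This is the Matérn case of [1, Assumption 1]. The Matérn-$\nu$ reproducing kernel Hilbert space on $X$ is $H^{s-1}(X)$, with an equivalent norm [19]. Bounding $f$ and all its partial derivatives in that space amounts to bounding $f$ in $H^s(X)$, and such functions extend boundedly to $\mathbb R^d$. Thus the class in [1] lies between two balls of $\mathcal H$ restricted to $X$. Our results hold for every radius.

Write $J_xg=(g(x),\nabla g(x))$ and $\Delta_g(x)=\max_Xg-g(x)$. Since $s>1+d/2$, we may rescale the objective and the norm so that $\mathcal F$ is the unit ball and $|J_xg|\le\|g\|/2$. In particular, $\Delta_g\le1$ on $X$ for $g\in\mathcal F$.

A query at $x_t$ returns $y_t=J_{x_t}f+\xi_t$. Given the past and the learner's current random choices, the noise satisfies $\mathbb E e^{u\cdot\xi_t}\le e^{\sigma^2|u|^2/2}$ for all $u\in\mathbb R^{d+1}$. Conditionally sub-Gaussian coordinates imply this by Hölder's inequality.

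Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,\nu,X,\sigma$ and the norm. The horizon $T$ is known and exceeds such a constant. We fix $\delta\in(0,1)$, put $L=\log(T/\delta)$, and write $\mathbb E_t$ for expectation given the history before round $t$. For adapted variables $0\le Z_t\lesssim1$, Freedman's inequality [20] gives each of
$$\sum_tZ_t\le2\sum_t\mathbb E_tZ_t+O(L),\qquad \sum_t\mathbb E_tZ_t\le2\sum_tZ_t+O(L)\tag{2}$$
with probability at least $1-\delta/10$.

### B. Surrogate models

An *$h$-cube*, for $0<h\le1$, is a closed cell of the grid $h\mathbb Z^d$ that meets $X$. There are $O(h^{-d})$ of them. For an $h$-cube $Q$, let $Q^+$ be the concentric cube of side $3h$. Let $P_Q$ be the $L^2(Q^+)$ projection onto the polynomials of degree less than $s$, and let $D$ be the dimension of that space.

*Lemma 1:* (a) For $g\in\mathcal H$ there are numbers $E_Q\ge0$ with $\sum_QE_Q^2\lesssim h^{2\alpha}\|g\|^2$ and
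$$|g-P_Qg|+h|\nabla(g-P_Qg)|\le E_Q\quad\text{on }Q^+.$$
In particular, $\sum_QE_Q\lesssim h^{s-d}$ for $g\in\mathcal F$.

(b) There is a constant $C_1\ge1$ with the following property. Every nonempty compact $A\subseteq X$ has a subset $S$, with $O(1)$ points in each $h$-cube, such that
$$\max_A|u|\le D\max_S|u|+C_1h^\alpha\|u\|\qquad\text{for all }u\in\mathcal H.$$

*Proof:* The Bramble–Hilbert lemma, valid also for fractional orders [21], bounds the $H^s$ norm of the remainder on a reference cube by the $H^s$ seminorm. The embedding $H^s\subset C^1$ and scaling give (a) with $E_Q=Ch^\alpha|g|_{H^s(Q^+)}$. The squared seminorms sum to $O(\|g\|^2)$ because the cubes $Q^+$ have bounded overlap. Cauchy–Schwarz gives the last claim of (a).

For (b), regard the points of $A\cap Q$ as evaluation functionals on the polynomial space. Among them choose a basis of their span with maximal absolute determinant, as in [13]. By Cramer's rule, each of the functionals is a combination of these with coefficients in $[-1,1]$. Let $S$ collect the chosen points, apply this representation to $P_Qu$, and use (a). ■

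The global surrogate is an online regression estimate. Given a parameter $K\ge1$ and predictable nonempty closed convex sets $\mathcal C^{(t)}\subseteq\mathcal F$, choose $\mu_1\in\mathcal C^{(1)}$ and set
$$G_t=KI+\sum_{i\le t}J_{x_i}^*J_{x_i},\qquad \mu_{t+1}=\Pi_t\big[\mu_t+G_t^{-1}J_{x_t}^*(y_t-J_{x_t}\mu_t)\big].\tag{3}$$
Here $\Pi_t$ projects onto $\mathcal C^{(t+1)}$ in the norm induced by $G_t$. With $\mu_1=0$ and no projection, (3) is the joint GP posterior mean for noise variance $K$.

The ball $\mathcal F$ is precompact in $C^1(X)$. For each nonempty $\mathcal C\subseteq\mathcal F$, we can therefore fix a finite $1/T$-net $\mathcal N(\mathcal C)\subseteq\mathcal C$ for the seminorm $\max_X|J_x\cdot|$. The *surrogate* $g_t$ is an element of $\mathcal N(\mathcal C^{(t)})$ nearest to $\mu_t$.

*Lemma 2:* Run (3) for at most $m\le T$ rounds, and let $n_h$ count the $h$-cubes that contain a query. With probability at least $1-\delta/10$, the following holds. If $f\in\mathcal C^{(t)}$ for all $t$, then for every $h\in(0,1]$,
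$$\sum_t|J_{x_t}(g_t-f)|^2\lesssim L^2\big(K+n_h+mh^{2\nu}/K\big).\tag{4}$$
In particular, the *global tuning* $K=m^{d/(2\nu+2d)}$ gives
$$\sum_t|J_{x_t}(g_t-f)|\lesssim Lm^\theta,\qquad \theta=\frac12+\frac d{4(\nu+d)}=\frac{s-1+d}{2(s-1)+d}.\tag{5}$$

*Proof:* Put $e_t=J_{x_t}(\mu_t-f)$, $M_t=J_{x_t}G_t^{-1}J_{x_t}^*$ and $\Gamma_t=\|\mu_t-f\|^2_{G_{t-1}}$. Then $\|M_t\|\le1/4$ and $\Gamma_1\le4K$. Projection does not increase the distance to $f$, so
$$\begin{aligned}\Gamma_{t+1}&\le\Gamma_t+|e_t|^2+2e_t\cdot(\xi_t-e_t)+(\xi_t-e_t)^\top M_t(\xi_t-e_t)\\&\le\Gamma_t-\tfrac12|e_t|^2+2e_t\cdot\xi_t+2|\xi_t|^2\operatorname{tr}M_t.\end{aligned}$$
With the stated probability, $\max_t|\xi_t|^2\lesssim L$ and $2\sum_te_t\cdot\xi_t\le\frac14\sum_t|e_t|^2+O(L)$. The second bound comes from the exponential supermartingale with parameter $1/(4\sigma^2)$. Hence
$$\sum_t|e_t|^2\lesssim K+L+L\sum_t\operatorname{tr}M_t.$$

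The inequality $x/(1+x)\le\log(1+x)$ gives $\operatorname{tr}M_t\le\log\det(I+J_{x_t}G_{t-1}^{-1}J_{x_t}^*)$. These terms sum to $\log\det(I+\mathbf G/K)$, where $\mathbf G=[J_{x_i}J_{x_t}^*]_{i,t}$.

We split $\mathbf G$ into a low-rank part and a remainder, as in [2]. Let $\mathcal H_0$ consist of the $g$ with $P_Qg=0$ for all $n_h$ visited cubes. It has codimension at most $Dn_h$, and Lemma 1 gives $|J_{x_t}g|\lesssim h^\nu\|g\|$ on it. The decomposition $\mathcal H=\mathcal H_0\oplus\mathcal H_0^\perp$ writes $\mathbf G$ as a sum $\mathbf G_0+\mathbf G_1$ of positive semidefinite matrices, with
$$\operatorname{tr}\mathbf G_0\lesssim mh^{2\nu},\qquad\operatorname{rank}\mathbf G_1\le Dn_h,\qquad\operatorname{tr}\mathbf G_1\lesssim m.$$
Therefore
$$\log\det(I+\mathbf G/K)\le\log\det(I+\mathbf G_1/K)+\operatorname{tr}\mathbf G_0/K\lesssim Ln_h+mh^{2\nu}/K.$$
Since $|J_{x_t}(g_t-f)|\le|e_t|+1/T$, this proves (4). For (5), take $h=K^{-1/d}$ and apply Cauchy–Schwarz. ■

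### C. Performance metrics

In each round the learner chooses $x_t\in X$ and a multiplier $\lambda_t\ge0$ with $\lambda_t^\top c(x_t)=0$, as NOBO does. By (1), this amounts to choosing $q_t=\nabla c(x_t)\lambda_t\in N_X(x_t)$. The criteria of [1] are
$$R_T=\sum_{t=1}^T\Delta_f(x_t),\qquad V_T=\sum_{t=1}^T\|\nabla f(x_t)-q_t\|_1.$$

*Definition 1:* Put
$$\kappa=\max\Big\{\frac{d-2}\alpha,\frac d{s+2}\Big\},\qquad\kappa'=\max\Big\{\frac{d-2}\alpha,\frac d{s+1}\Big\},$$
$$\beta=1+\frac{d-2}\alpha+\frac1s,\qquad\theta'=\frac{4\nu+3}{6\nu+4},\qquad\varepsilon_\star=T^{-1/(2+\kappa)}.$$
For a per-round regret level $\varepsilon\in(0,1]$, let $\rho_\varepsilon=(T\varepsilon^2)^{-1/d}$ and $m_\varepsilon=\min\{T,\varepsilon^{-2-\kappa'}\}$. Define
$$\Phi_T(\varepsilon)=\varepsilon^{-\beta}+T\rho_\varepsilon^{\,s+1},\qquad\Psi_T(\varepsilon)=m_\varepsilon^\theta+\min\big\{T^\theta,\ T^{\theta'}\varepsilon^{\nu/(3\nu+2)}\big\}.\tag{6}$$

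The term $\Phi_T$ appears in both our upper and lower bounds. The remainder $\Psi_T$ appears only in the upper bound, and it never exceeds $2T^\theta$.

## III. Route-Sampling Bayesian Optimization (RSBO)

Two points at distance $h$ can be compared to accuracy $b$ using about $h^2/b^2$ gradient samples along a connecting path. Direct evaluation would take about $1/b^2$ samples. Each gradient sample costs violation, however, so the path should stay nearly stationary. We construct such paths for the known surrogate. The resulting estimates are unbiased for $f$ even when the surrogate is wrong.

The construction uses three published facts.

*Lemma 3:* (a) [22] Let $g\in C^1$. From any point of $X$ there starts a Lipschitz curve $x:[0,\infty)\to X$ with $\dot x=\nabla g(x)-q$ almost everywhere, where $q$ is the projection of $\nabla g(x)$ onto $N_X(x)$. We call it the *flow* of $g$.

(b) [18, Ch. 4] Consider a semialgebraic subset of a fixed ball, described by a bounded number of polynomials of bounded degree. It has $O(1)$ connected components, and two points of one component are joined within the set by a path of length $O(1)$. The bounds do not depend on the coefficients.

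(c) [23], [18, Ch. 5] In a cube of side $\ell$, the zero set of a nonzero polynomial of bounded degree can be covered by $O((\ell/h)^{d-1})$ balls of radius $h\le\ell$.

The next estimate limits how far nearly optimal points can climb within a small cube.

*Lemma 4:* Let $g\in\mathcal F$, $b\in(0,1]$ and $\ell=b^{1/s}$. Let $\chi$ clip real numbers to $[g^\star-b,g^\star]$, where $g^\star=\max_Xg$. For an $h$-cube $Q$, let $\omega_Q$ be the oscillation of $\chi\circ g$ on $Q^+$, and put $\eta_Q=(\omega_Q+E_Q+h^s)/h$. Then
$$\sum_Q\eta_Q\lesssim h^{-d}\max\{h,\ell\}^{s-1}.\tag{7}$$

*Proof:* By Lemma 1, only the terms $\omega_Q$ need attention. If $h>\ell/2$, then $\omega_Q\le b\lesssim h^s$, which suffices.

Let $h\le\ell/2$. Assign each $Q$ to an $\ell$-cube $\Omega$ that it meets, so that $Q^+\subseteq\Omega^+$. Write $g=P+e$ with $P=P_\Omega g$, and put $I=[g^\star-b-E_\Omega,\ g^\star+E_\Omega]$. For $x,x'\in Q^+$,
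$$|\chi(g(x))-\chi(g(x'))|\le|e(x)-e(x')|+|\chi(P(x)+e(x))-\chi(P(x')+e(x))|.$$
The first term is $O(E_\Omega h/\ell)$. The second is at most the length of $I\cap P(Q^+)$.

By Lemma 3(c), every level $z$, with at most one exception, belongs to $P(Q^+)$ for only $O((\ell/h)^{d-1})$ of the cubes assigned to $\Omega$. There are $O((\ell/h)^d)$ assigned cubes in all. Integration over $z\in I$ gives
$$\sum_{Q\text{ assigned to }\Omega}\omega_Q\lesssim(b+E_\Omega)(\ell/h)^{d-1}.$$
Lemma 1 gives $\sum_\Omega(b+E_\Omega)\lesssim\ell^{s-d}$. Hence $\sum_Q\omega_Q\lesssim h^{1-d}\ell^{s-1}$. ■

*Theorem 1:* Let $T^{-1/2}\le b\le1$ and $b^{1/(s+1)}\le\rho\le b^{1/(s+2)}$. Put
$$w=\big(b/(64C_1)\big)^{1/\alpha},\qquad W=w^{2-d}+\rho^{-d}.$$
Let $g\in\mathcal F$, and let $S\subseteq\{x\in X:\Delta_g(x)\le b\}$ have $O(1)$ points in each $w$-cube. There is a joint distribution of $x\in X$, $q\in N_X(x)$ with $|q|\le1$, and vectors $(\varphi_z)_{z\in S}$ in $\mathbb R^{d+1}$, such that
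$$\mathbb E[\varphi_z\cdot J_xu]=u(z)\quad\text{for all }u\in\mathcal H,\tag{8a}$$
$$\mathbb E|\varphi_z|^2\lesssim L^2W,\qquad|\varphi_z|\lesssim LW/b,\tag{8b}$$
$$\mathbb E\,\Delta_g(x)\lesssim b,\tag{8c}$$
$$\mathbb E|\nabla g(x)-q|\lesssim\big(b^{2-\beta}+\rho^{s+1-d}\big)/W.\tag{8d}$$

*Proof:* Put $\ell=b^{1/s}$, so that $w\le\ell\le\rho$. A *route* is a Lipschitz curve $x:[0,1]\to X$ together with a measurable choice $q(\tau)\in N_X(x(\tau))$. Its *residual* is $|\nabla g(x)-q|$. Every route satisfies $q\cdot\dot x=0$ almost everywhere, because $\tau'\mapsto q(\tau)\cdot x(\tau')$ is maximal at $\tau'=\tau$.

*Step 1: stopped flows.* Given $\eta>0$, stop the flow of $g$ when $\operatorname{dist}(\nabla g(x),N_X(x))\le\eta$ first holds. This condition defines a closed set, since $N_X$ has a closed graph. Before stopping, $\frac d{d\tau}g(x)=|\dot x|^2>\eta^2$, so the stopping time is finite. In the arclength parametrization, the derivative of $g$ equals the residual. Therefore
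$$\eta\cdot\text{length}\ \le\ \int|\nabla g-q|\,|dx|\ =\ \text{increase of }g.\tag{9}$$

*Step 2: merging at one scale.* We process the scales $h=w,2w,4w,\dots$ not exceeding $\rho$. There are $O(L)$ of them. At scale $h$ we have a set of nodes in $\{\Delta_g\le b\}$, with $O(1)$ nodes in each $h$-cube. Initially this set is $S$.

Assign each node to an $h$-cube $Q$ containing it, and run the flow from the node with threshold $\eta_Q$. The flow has length less than $h$. Otherwise, its initial part of length $h$ would lie in $X\cap Q^+$ and raise $g$ by at least $\eta_Qh>\omega_Q$. This is impossible because $g=\chi\circ g$ along the flow.

The endpoint $(x,q)$ thus belongs to
$$\Sigma_Q=\{(x,q):\ x\in X\cap Q^+,\ q\in N_X(x),\ |q|\le1,\ |\nabla P_Qg(x)-q|\le2\eta_Q\}.$$
The graph of $N_X$ is a fixed semialgebraic set, by (1) and the Tarski–Seidenberg theorem. After centering $x$ and dividing it by $h$, we can apply Lemma 3(b) to $\Sigma_Q$. In each component that contains endpoints, select one endpoint as a *hub*. Join the other endpoints to it inside $\Sigma_Q$, by paths whose $x$-coordinate has length $O(h)$. The residual on $\Sigma_Q$ is at most $3\eta_Q$.

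Each node now receives a route to its hub. On $[0,\frac12]$, the route follows the flow at speed $2h$ and then waits at the endpoint. On $[\frac12,1]$, it follows the connecting path. By (9) and $q\cdot\dot x=0$,
$$|\dot x|\lesssim h,\qquad\int_0^1|\nabla g-q|\,d\tau\lesssim\eta_Q,\qquad\Delta_g\le b+O(h\eta_Q)\ \text{ on the route}.\tag{10}$$

The $x$-coordinates of the hubs are the nodes at scale $2h$. They lie in $\{\Delta_g\le b\}$ because they are endpoints of ascending flows. Each $Q$ produces $O(1)$ hubs, all in $Q^+$, however many nodes it contained. The bound on nodes per cube therefore does not grow with the scale.

*Step 3: terminal routes.* After the last scale, $O(\rho^{-d})$ hubs remain. From each, run the flow with threshold $b$. By (9), its length is at most $1$. Following it at unit speed and then waiting gives a route with $\Delta_g\le b$ and mean residual at most $2b$. Call its endpoint $(x,q)$ a *probe*. A probe has $\Delta_g\le b$ and residual at most $b$.

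Every $z\in S$ is now linked to a probe $x_z$ by a chain of $O(L)$ routes $x_e$. For all $u\in\mathcal H$,
$$u(z)=u(x_z)-\sum_{e\text{ in the chain}}\int_0^1\nabla u(x_e(\tau))\cdot\dot x_e(\tau)\,d\tau.\tag{11}$$

*Step 4: sampling.* Give weight $h^2$ to each route of scale $h$, and weight $1$ to each terminal route and each probe. Since $h^{2-d}\le W$ for $w\le h\le\rho$, the total weight is at most $C_2LW$ for a constant $C_2$. Select item $e$ with probability $p_e=\text{weight}(e)/(C_2LW)$.

For a route, output its pair $(x,q)$ at a uniform time $\tau$. For a probe, output the probe. With the remaining probability, output a maximizer of $g$ with $q=\nabla g(x)$, which has zero gap and zero residual.

Set $\varphi_z=p_e^{-1}(0,-\dot x_e(\tau))$ if the selected item is a route in the chain of $z$. Set $\varphi_z=p_e^{-1}(1,0)$ if it is the probe of $z$, and $\varphi_z=0$ otherwise. Then (11) gives (8a). Each item of a chain contributes $O(LW)$ to $\mathbb E|\varphi_z|^2$, and $|\varphi_z|\lesssim LW/w\lesssim LW/b$. This proves (8b).

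By (7) and (10),
$$\mathbb E|\nabla g-q|\lesssim\frac1{LW}\Big[\sum_hh^{2-d}\max\{h,\ell\}^{s-1}+b\rho^{-d}\Big],$$
$$\mathbb E\,\Delta_g\lesssim b+\frac1{LW}\sum_hh^{3-d}\max\{h,\ell\}^{s-1}.$$
Each summand is a maximum of two powers of $h$, so on $[w,\rho]$ it is largest at an endpoint. In the first sum, the endpoint values are $w^{2-d}\ell^{s-1}\asymp b^{2-\beta}$ and $\rho^{s+1-d}$. Together with $b\le\rho^{s+1}$, this proves (8d). In the second sum, they are $w^{3-d}\ell^{s-1}\le bw^{2-d}$ and $\rho^{s+2-d}\le b\rho^{-d}$. This proves (8c). ■

RSBO uses this design within phased elimination. Fix $\varepsilon\in[\varepsilon_\star,1]$. Put $b_j=2^{-j}$, and let $j_\star$ be the first $j\ge0$ with $b_j\le\varepsilon$. For $j<j_\star$, set
$$\rho_j=\max\{\rho_\varepsilon,\ b_j^{1/(s+1)}\},\qquad N_j=\lceil C_3L^3W_j/b_j^2\rceil.$$
Here $w_j$ and $W_j$ are given by Theorem 1 for $(b_j,\rho_j)$, and $C_3$ is a large constant. The theorem applies because $\varepsilon\ge\varepsilon_\star$ implies $\varepsilon\ge T^{-1/2}$ and $\rho_\varepsilon\le\varepsilon^{1/(s+2)}$.

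**Algorithm 1** (RSBO). The procedure stops whenever $T$ queries have been made.

1. Set $A_0=X$ and $\mathcal C_0=\mathcal F$. Start (3) with the global tuning for $m=\min\{T,\sum_jN_j\}$. Its constraint set during phase $j$ is $\mathcal C_j$.
2. For $j=0,\dots,j_\star-1$:
   - Choose $S_j\subseteq A_j$ by Lemma 1(b), at scale $w_j$.
   - For $N_j$ rounds, draw $(x_t,q_t,\varphi_{\cdot,t})$ from Theorem 1 for $(g_t,S_j,b_j,\rho_j)$, and observe $y_t$.
   - For $z\in S_j$, let $\hat y_j(z)$ be the average of $\varphi_{z,t}\cdot y_t$ over the phase.
   - Choose $\bar f_j\in\mathcal N(\mathcal C_j)$ to minimize $\max_{S_j}|\bar f_j-\hat y_j|$, and set
$$\mathcal C_{j+1}=\{g\in\mathcal C_j:\max_{A_j}|g-\bar f_j|\le b_j/16\},\qquad A_{j+1}=\{x\in A_j:\Delta_{\bar f_j}(x)\le b_j/4\}.$$
3. Restart (3) with constraint set $\mathcal C_{j_\star}$. Use the greedy rule if $T^\theta\le T^{\theta'}\varepsilon^{\nu/(3\nu+2)}$, and the ascent rule otherwise.
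   - *Greedy:* Use the global tuning for $m=T$. Play a maximizer $x_t$ of $g_t$, with $q_t=\nabla g_t(x_t)$.
   - *Ascent:* Use $K=(T^{1+\nu}\varepsilon^{2\nu})^{1/(3\nu+2)}$ and start at a point of $A_{j_\star}$. In each round, continue from the current point along the flow of $g_t$ for time $\varepsilon/K$. Play the pair $(x,q)$ at a uniform time of this segment.

*Remark 1:* For fixed parameters, the nets leave only finitely many possible sets, surrogates and designs. All selections can therefore be fixed in advance and are measurable. The guarantees concern the queries, and we make no claim of computational efficiency.

## IV. Theoretical Analysis of RSBO

We first verify the elimination step and then bound the cost of each stage. The lower bound follows.

*Lemma 5:* Every $g\in\mathcal C_j$ has all its maximizers in $A_j$ and satisfies $\Delta_g\le b_j$ on $A_j$. For $g,g'\in\mathcal C_j$,
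$$\Delta_{g'}\le b_j+8\Delta_g\quad\text{on }X.\tag{12}$$

*Proof:* The first claim holds for $j=0$. Suppose it holds for $j$, and let $g\in\mathcal C_{j+1}$. Both $g$ and $\bar f_j$ attain their maxima in $A_j$, so $|\Delta_g-\Delta_{\bar f_j}|\le b_j/8$ on $A_j$. Hence the maximizers of $g$ lie in $A_{j+1}$, and $\Delta_g\le3b_j/8\le b_{j+1}$ there. Moreover, $\Delta_g\ge b_j/8$ on $A_j\setminus A_{j+1}$.

Inequality (12) is immediate on $A_j$. On $A_i\setminus A_{i+1}$ with $i<j$, we have $\Delta_{g'}\le b_i\le8\Delta_g$. ■

Since $\bar f_j\in\mathcal C_{j+1}$, none of these sets is empty. Also $S_j\subseteq\{\Delta_{g_t}\le b_j\}$ during phase $j$. The algorithm is thus well defined on every sample path.

*Lemma 6:* With probability at least $1-\delta/10$, $f$ belongs to every set $\mathcal C_j$ that is constructed.

*Proof:* Condition on the start of phase $j$, and fix $z\in S_j$. Let $|\zeta|=ab_j/(L^2W_j)$ for a small constant $a$. By (8b), $|\zeta||\varphi_{z,t}|\lesssim a$. The noise assumption, (8a), (8b) and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
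$$\mathbb E_te^{\zeta\varphi_{z,t}\cdot y_t}\le\mathbb E_te^{\zeta\varphi_{z,t}\cdot J_{x_t}f+\zeta^2\sigma^2|\varphi_{z,t}|^2/2}\le e^{\zeta f(z)+C\zeta^2L^2W_j}.$$
For small enough $a$, Chernoff's bound yields
$$\mathbb P\Big(|\hat y_j(z)-f(z)|>\frac{b_j}{100D}\Big)\le2\exp\Big(-\frac{aN_jb_j^2}{200DL^2W_j}\Big).$$
There are $O(LT^{d/2})$ pairs $(j,z)$. For large $C_3$, the probability that any of these deviations occurs is at most $\delta/10$.

Suppose that none occurs and that $f\in\mathcal C_j$. Comparison with the net point nearest to $f$ gives
$$\max_{S_j}|\bar f_j-f|\le\frac{2b_j}{100D}+\frac1T\le\frac{b_j}{32D},$$
since $b_j\ge T^{-1/2}$ and $T$ is large. Lemma 1(b) then gives $\max_{A_j}|\bar f_j-f|\le b_j/32+2C_1w_j^\alpha=b_j/16$. Thus $f\in\mathcal C_{j+1}$. ■

*Lemma 7:* On the event of Lemma 6, and outside a further event of probability $3\delta/10$, step 3 of Algorithm 1 incurs regret $O(L^4T\varepsilon)$ and violation $O(L^2\min\{T^\theta,T^{\theta'}\varepsilon^{\nu/(3\nu+2)}\})$.

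*Proof:* Greedy queries lie in $A_{j_\star}$, so each has regret at most $\varepsilon$. Their violation is $\|\nabla(f-g_t)(x_t)\|_1$, and (5) applies.

For the ascent rule, $1\le K\le\sqrt T$. Put $\tau_0=\varepsilon/K$ and $h=(K^2/T)^{1/(2\nu)}\le1$. The choice of $K$ gives
$$Th^{2\nu}/K=K,\qquad\tau_0\sqrt T/h=\sqrt K.$$
Along the flow, write $p=\nabla f-q$ and $\hat p=\nabla g_t-q=\dot x$. Then
$$\frac d{d\tau}f(x)=p\cdot\hat p=\tfrac12\big(|p|^2+|\hat p|^2-|p-\hat p|^2\big).\tag{13}$$
Let $U$, $\hat U$ and $\mathcal E$ be the sums over this stage of $\mathbb E_t|p|^2$, $\mathbb E_t|\hat p|^2$ and $\mathbb E_t|p-\hat p|^2$, evaluated at the query. Each conditional expectation is a time average over one segment. The starting point is $\varepsilon$-optimal, so integrating (13) gives
$$U+\hat U\le2K+\mathcal E.$$

The whole trajectory has length at most $\tau_0(T\hat U)^{1/2}$. It therefore meets $O(1+(K\hat U)^{1/2})$ of the $h$-cubes. By (2) and (4),
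$$\mathcal E\lesssim L^2\Big(K+\sqrt{K(2K+\mathcal E)}\Big).$$
Hence $\mathcal E\lesssim L^4K$ and $U\lesssim L^4K$.

By (2) and Cauchy–Schwarz, the violation is $O(L^2\sqrt{TK})$, and $\sqrt{TK}=T^{\theta'}\varepsilon^{\nu/(3\nu+2)}$. By (13), $f$ never falls more than $\tau_0\mathcal E/2\lesssim L^4\varepsilon$ below its starting value. This bounds the regret. ■

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $\varepsilon\in[\varepsilon_\star,1]$. With probability at least $1-\delta$, RSBO satisfies
$$R_T\lesssim L^4\,T\varepsilon,\qquad V_T\lesssim L^4\big(\Phi_T(\varepsilon)+\Psi_T(\varepsilon)\big).\tag{14}$$

*Proof:* Work on the events of Lemmas 6 and 7, of Lemma 2 for step 2, and of the two uses of (2) below. Their failure probabilities sum to less than $\delta$. Only the cost of step 2 remains to be bounded. Stopping that step early can only reduce its cost.

By (12) and (8c), a round of phase $j$ has $\mathbb E_t\Delta_f(x_t)\lesssim b_j$. By (2), the regret is at most of order
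$$L+L^3\sum_{j<j_\star}\frac{W_j}{b_j}\lesssim L^3\Big(\varepsilon^{-1-(d-2)/\alpha}+\frac{\rho_\varepsilon^{-d}}\varepsilon\Big)\lesssim L^3T\varepsilon.$$
Here the sums are geometric, $1+(d-2)/\alpha>0$, and the last step uses $\varepsilon\ge\varepsilon_\star$.

For the violation, write
$$|\nabla f(x_t)-q_t|\le|\nabla g_t(x_t)-q_t|+|J_{x_t}(g_t-f)|.$$
Since $\rho_j\ge b_j^{1/(s+1)}$, we have $\sum_jN_j\lesssim L^3\varepsilon^{-2-\kappa'}$, and hence $m\lesssim L^3m_\varepsilon$. By (5), the second terms sum to $O(L^4m_\varepsilon^\theta)$. By (8d) and (2), the first terms sum to at most a constant times
$$L+L^3\sum_{j<j_\star}\big(b_j^{-\beta}+\rho_j^{s+1-d}b_j^{-2}\big).$$
The terms $b_j^{-\beta}$ sum to $O(\varepsilon^{-\beta})$. Over the phases with $\rho_j=\rho_\varepsilon$, the other terms sum to $O(\rho_\varepsilon^{s+1-d}\varepsilon^{-2})=O(T\rho_\varepsilon^{s+1})$.

In the remaining phases, $\rho_j=b_j^{1/(s+1)}>\rho_\varepsilon$. The number $b_j^{-2-d/(s+1)}=b_j^{-2}\rho_j^{-d}$ is then at most $T$ and at most $\varepsilon^{-2-\kappa'}$, so it is at most $m_\varepsilon$. These phases contribute the geometric sum
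$$\sum b_j^{-1-d/(s+1)}\lesssim m_\varepsilon^{(s+1+d)/(2(s+1)+d)}\le m_\varepsilon^\theta.$$
Adding the contributions proves (14). ■

The per-round losses of RSBO are bounded, so (14) with $\delta=1/T$ also holds in expectation.

For the converse, take independent noise $\xi_t\sim N(0,\sigma^2I)$ with $\sigma>0$. Consider any algorithm, possibly randomized, such that
$$\sup_{f\in\mathcal F}\mathbb E_fR_T\le T\varepsilon.\tag{15}$$

*Lemma 8:* Suppose that $f_0$ and $f_i=f_0+u_i$, for $i=1,\dots,n$, belong to $\mathcal F$, where $n\ge6$. Suppose that the $u_i$ have disjoint supports and that $\max_Xf_i\ge\max_Xf_0+8\varepsilon$. Then (15) implies
$$\mathbb E_{f_0}\sum_t\sum_i|J_{x_t}u_i|^2\ge\sigma^2n/2.$$

*Proof:* Let $B_i$ be the event that more than $T/2$ queries lie in the support of $u_i$. Under $f_i$, every query outside that support has regret at least $8\varepsilon$. Markov's inequality gives $\mathbb P_{f_i}(B_i)\ge3/4$.

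The events $B_i$ are disjoint, so $\mathbb P_{f_0}(B_i)\le1/4$ for at least $n-3$ indices. For each of these, the chain rule and Pinsker's inequality give
$$\frac1{2\sigma^2}\mathbb E_{f_0}\sum_t|J_{x_t}u_i|^2=\mathrm{KL}(\mathbb P_{f_0}\|\mathbb P_{f_i})\ge\frac12.$$
Sum over these indices. ■

*Theorem 3:* Let Assumption 1 hold, and let $\varepsilon\in(0,1]$. Every algorithm satisfying (15) has $\varepsilon\gtrsim\varepsilon_\star$ and
$$\sup_{f\in\mathcal F}\mathbb E_fV_T\gtrsim\Phi_T(\varepsilon)+\sqrt T.\tag{16}$$

*Proof:* Write $V$ for the supremum. We may assume $\varepsilon\ge T^{-1/2}$. Otherwise (15) also holds at level $T^{-1/2}$, and the conclusion $T^{-1/2}\gtrsim\varepsilon_\star$ for that level is false for large $T$.

*Step 1: linear objectives.* Choose $u\in\mathcal H$ equal to the first coordinate near $X$, and put $f_\pm=\pm aT^{-1/2}u$. For a small constant $a$, both functions lie in $\mathcal F$, and their observation laws have total variation distance at most $1/2$. On every sequence of actions, the two violations sum to at least $2a\sqrt T$. Hence $V\ge a\sqrt T/2$.

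*Step 2: an oscillating background.* Let $\phi(x)=\exp(1-1/(1-4|x|^2))$ for $|x|<1/2$, and let $\phi=0$ elsewhere. For $h$ below a small constant $h_0$, let $z_k$ range over the points of $h\mathbb Z^d$ whose balls of radius $h$ lie in $X$. There are $\asymp h^{-d}$ of them, and at least six. Define
$$F_h(x)=a_0h^s\sum_k\phi\Big(\frac{x-z_k}h\Big),\qquad\mathcal A_h=\bigcup_k\{x:h/8\le|x-z_k|\le h/4\}.$$
The sum has $H^k$ norm $O(h^{-k})$ for each integer $k\ge0$. By interpolation, its $H^s$ norm is $O(h^{-s})$. Fix $a_0\in(0,1]$ so that $\|F_h\|\le1/2$.

The annuli $\mathcal A_h$ are interior to $X$, so $q=0$ there. Under $F_h$, a query in $\mathcal A_h$ has
$$\text{regret}\gtrsim h^s,\qquad\text{violation}\gtrsim h^{s-1}.\tag{17}$$
Let $Y_h$ be the expected number of such queries under $F_h$.

Also fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $\{|x|\le1/8\}$ and supported in $\{|x|\le1/4\}$. By scaling, there is a constant $C_4$ such that $\|9\varepsilon\psi((\cdot-z)/h)\|\le1/2$ whenever $\bar w\le h\le1$, where $\bar w=C_4\varepsilon^{1/\alpha}$.

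*Step 3: bumps hidden on the slopes.* Put $\ell=\varepsilon^{1/s}$ and $f_0=F_\ell$, so that $0\le f_0\le\varepsilon$. Suppose that $\varepsilon$ is below a small constant. Since $\bar w/\ell\to0$ as $\varepsilon\to0$, we can place $n\gtrsim\bar w^{-d}$ translates $u_i$ of $9\varepsilon\psi(\cdot/\bar w)$ with disjoint supports in $\mathcal A_\ell$. They satisfy
$$\sum_i|J_xu_i|^2\lesssim(\varepsilon/\bar w)^2\,\mathbf 1\{x\in\mathcal A_\ell\}.$$
Lemma 8 gives $Y_\ell\gtrsim\bar w^{2-d}\varepsilon^{-2}$. From $Y_\ell\le T$ and (17),
$$T\gtrsim\varepsilon^{-2-(d-2)/\alpha},\qquad V\gtrsim\varepsilon^{-\beta}.\tag{18}$$
If $\varepsilon$ exceeds the small constant, the first inequality is trivial and the second follows from Step 1.

*Step 4: peaks too numerous to compare by values.* Put $h=a_1\rho_\varepsilon$, where $a_1\le h_0$ is a small constant. Note that $\rho_\varepsilon\le1$.

Suppose first that $h\ge\bar w$. Take $f_0=F_h$ and $u_k=9\varepsilon\psi((\cdot-z_k)/h)$, so that $u_k$ raises one peak. The gradient of $u_k$ vanishes outside $\mathcal A_h$. Lemma 8 therefore gives
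$$81T\varepsilon^2+C(\varepsilon/h)^2Y_h\ge\sigma^2n/2\gtrsim h^{-d}.$$
Since $T\varepsilon^2=a_1^dh^{-d}$, the first term can be absorbed when $a_1$ is small. Thus $Y_h\gtrsim h^{2-d}\varepsilon^{-2}\asymp T\rho_\varepsilon^2$. By (15) and (17),
$$\varepsilon\gtrsim\rho_\varepsilon^{s+2},\qquad V\gtrsim T\rho_\varepsilon^{s+1}.\tag{19}$$

If $h<\bar w$, then $\rho_\varepsilon^\alpha\lesssim\varepsilon$, which gives the first part of (19). Also $\rho_\varepsilon^{2s}=\rho_\varepsilon^{2\alpha}/(T\varepsilon^2)\lesssim1/T$. Hence $T\rho_\varepsilon^{s+1}\lesssim\sqrt T$, and Step 1 gives the second part.

The first part of (19) is equivalent to $T\gtrsim\varepsilon^{-2-d/(s+2)}$. Together, (18), (19) and Step 1 prove the theorem. ■

In the following consequences, both criteria are taken in worst-case expectation.

*Corollary 1:* Let Assumptions 1 and 2 hold, with Gaussian noise.

1. Suppose that $\varepsilon\in[\varepsilon_\star,1]$ and $\Psi_T(\varepsilon)\lesssim\Phi_T(\varepsilon)$, as happens whenever $\Phi_T(\varepsilon)\ge T^\theta$. Then the least violation compatible with regret $\tilde O(T\varepsilon)$ is $\tilde\Theta(\Phi_T(\varepsilon))$.
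2. If $d\ge4$ or $\nu\ge d/2$, part 1 applies at the smallest attainable level $\varepsilon_\star$. If $d\ge4$ or $\nu>d/2$, no algorithm attains the minimax exponents of $R_T$ and $V_T$ together.
3. For all $\nu$ and $d$, the choice $\varepsilon=T^{-1/(2+\kappa')}$ gives a regret exponent strictly below $\frac{\alpha+d}{2\alpha+d}$ and a violation exponent strictly below $\frac{\nu+d}{2\nu+d}$. These are the exponents of $\sqrt{T\gamma_T}$ at the smoothness of $f$ and of $\nabla f$, respectively.
4. For all $\nu$ and $d$, sublinear regret is compatible with $V_T=\tilde O(T^{\min\{\theta,\theta'\}})$.
5. If $\beta\ge1+d/(s-1)$, the minimax value of $R_T+V_T$ is $\tilde\Theta(T^{\beta/(1+\beta)})$.

*Proof:* Part 1 follows from Theorems 2 and 3, since logarithmic changes in $\varepsilon$ change $\Phi_T$ only by logarithmic factors.

For part 4, take $\varepsilon=T^{-a}$ with $a>0$ small. Since $(s+1)/d>1/2$, both $\Phi_T(\varepsilon)$ and $m_\varepsilon^\theta$ are then $O(\sqrt T)$.

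Parts 2 and 3 use the identity
$$\beta=\Big(2+\frac{d-2}\alpha\Big)\frac{\alpha+d}{2\alpha+d}\tag{20}$$
and the fact that $(x+d)/(2x+d)$ decreases in $x$.

For part 2, suppose first that $\kappa=(d-2)/\alpha$. Then $d\ge3$, so $\alpha<s-1$, and $\varepsilon_\star^{-\beta}=T^{(\alpha+d)/(2\alpha+d)}$ has exponent greater than $\theta$. Suppose next that $\kappa=d/(s+2)$. Then
$$T\rho_{\varepsilon_\star}^{s+1}=T^{1-(s+1)/(2s+4+d)}.$$
This exponent is at least $\theta$ exactly when $\nu\ge d/2$, and exceeds it when $\nu>d/2$. The second case also requires $4\alpha\ge(d-2)(d+4)$, which forces $\nu>d/2$ when $d\ge4$. This proves the first claim. Comparison with part 4 proves the second.

For part 3, we have $\kappa\le\kappa'<d/\alpha$, which gives the regret claim. By (20), $\varepsilon^{-\beta}\le T^{(\alpha+d)/(2\alpha+d)}$. Since $\kappa'\ge d/(s+1)$, we also have $T\rho_\varepsilon^{s+1}\le T\varepsilon$. Both of these exponents, and $\theta$, are below $(\nu+d)/(2\nu+d)$.

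For part 5, take $\varepsilon=T^{-1/(1+\beta)}$. The hypothesis gives $\beta-1\ge\kappa'$ and $\theta\le\beta/(1+\beta)$. Hence $\varepsilon\ge\varepsilon_\star$ and $\Phi_T(\varepsilon)+\Psi_T(\varepsilon)\lesssim\varepsilon^{-\beta}=T\varepsilon$. Conversely, by Theorem 3, every algorithm has regret above $T\varepsilon$ or violation $\gtrsim T\varepsilon$. ■

## V. Illustration of the Rates

The table lists exponents of $T$, computed from (6) and rounded. The last two columns are the ends of a stretch of the frontier on which $\Psi_T\lesssim\Phi_T$. Every point of that stretch is optimal up to logarithmic factors.

| $d$ | $\nu$ | $V_T$ bound in [1] | $\sqrt{T\gamma_T}$ for $\nabla f$ | Minimax $R_T$ from values only | $(R_T,V_T)$ at $\varepsilon_\star$ | $(R_T,V_T)$ at the other end |
|---|---|---|---|---|---|---|
| 2 | 5/2 | 0.786 | 0.643 | 0.611 | (0.567, 0.633) | (0.571, 0.611) |
| 4 | 3/2 | above 1 | 0.786 | 0.722 | (0.643, 0.722) | (0.693, 0.621) |
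| 4 | 5/2 | 0.944 | 0.722 | 0.682 | (0.611, 0.682) | (0.661, 0.595) |
| 10 | 5/2 | above 1 | 0.833 | 0.794 | (0.767, 0.794) | (0.813, 0.635) |

In the last three rows, $\varepsilon^{-\beta}$ is the dominant term: the learner must search nonstationary slopes for a narrow hidden optimum. In the first row, $T\rho_\varepsilon^{s+1}$ dominates: there are too many peaks to compare by values, so the learner must measure gradients on their flanks.

## VI. Conclusion

For Matérn kernels, the $O(\gamma_T\sqrt T)$ guarantees of [1] can be replaced by a trade-off curve that passes polynomially below $\sqrt{T\gamma_T}$ in both criteria. Theorems 2 and 3 determine this curve wherever $\Phi_T\gtrsim\Psi_T$, which includes every point with violation at least $T^\theta$.

The rest of the frontier remains open. In particular, we place the minimax violation without a regret requirement only between $\sqrt T$ and the best bound in (14). Corollary 1 also does not settle the endpoint $\varepsilon_\star$ in general when $d\le3$ and $\nu<d/2$. An efficient construction of the routes is a further open problem.
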